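# Optimal Approximation Factors for Adversarial Learning under Label-Oblivious Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual adversarial risk lets the attacker read the label of the test point. If the attacker sees only the input, the supremum over perturbations moves outside the expectation over the label. For this risk, existing theory guarantees twice the risk of the best hypothesis, and the best possible guarantee was unknown. We show that the optimal factor is exactly $3/2$. It is attained for every VC class and every perturbation set, with sample complexity nearly linear in the VC dimension, and no learner can improve it, even for thresholds on the line. The same constant holds for any finite number of classes. For binary labels, we also determine the optimal factor when each training input carries a block of $b$ independent labels. It equals $9/8$ for $b=2$ and $1+(0.2801\ldots+o(1))/b$ for large $b$, where $0.2801\ldots$ is Bernstein's constant. With one binary label per input and risk measured in expectation, the optimal factor is $5/4$.

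**Keywords:** Robustness, Adversarial learning, Agnostic learning, VC dimension, Polynomial approximation.

## 1. Introduction

Small perturbations of an input can change the prediction of an accurate classifier (Szegedy et al., 2014). The standard defense is adversarial training (Madry et al., 2018), which targets the risk $\mathbb E_{x,y}\sup_{z\in\mathcal U(x)}\mathbf 1\{h(z)\ne y\}$. This risk is now well understood: every VC class can be learned under it, at optimal rates (Montasser et al., 2019; Montasser, 2026; Hanneke and Shaeiri, 2026).

In that definition the perturbation depends on the realized label. When the label is a future outcome, such as a default or a click, an attacker can know at most its distribution. The risk against such an attacker is
$$\mathbb E_x\sup_{z\in\mathcal U(x)}\mathbb P\big(h(z)\ne y\mid x\big).$$
It is also the worst-case error over all input transformations allowed by $\mathcal U$. It is therefore an instance of the objective of Montasser et al. (2024), who leave the power of improper learning for their objective open.

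Zou and Liu (2023) meet the same ordering of supremum and expectation in adversarial contrastive learning. They exchange the two by Jensen's inequality to obtain a trainable surrogate, and tighten the surrogate by making the attacker face the mean of a block of samples. We carry this idea over to labels. We ask how much of the resulting loss is unavoidable, and which function of a block should replace the mean.

We answer both questions. Let $\mathrm{OPT}$ be the smallest label-oblivious risk in the hypothesis class. For every block size we find the least $\alpha$ for which every VC class can be learned with risk at most $\alpha\,\mathrm{OPT}+o(1)$, with high probability and uniformly over distributions.

| Labels per input | Minimizing the Jensen surrogate | Optimal factor |
|---|---|---|
| $1$ | $2$ | $3/2$ |
| $2$ | at least $3/2$ | $9/8$ |
| $b\to\infty$ | $1+\Theta(b^{-1/2})$ | $1+(0.2801\ldots+o(1))/b$ |

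With one binary label, an optimal loss is two thirds of the worst-case error over the perturbation set plus one third of the best-case error.

§2 discusses earlier work and §3 gives the definitions. §4 constructs the optimal losses and analyzes them over a finite set of classifiers. §5 extends the guarantees to VC classes, linear models and neural networks. §6 gives the matching lower bounds, and §7 concludes. The proofs are collected in Appendix A.

## 2. Related Work

**Adversarial Robustness.** Montasser et al. (2019) show that VC classes are learnable under the usual adversarial risk, though in general only improperly. Montasser (2026) obtains sample complexity linear in the VC dimension through a leave-one-out analysis of bagging, and Hanneke and Shaeiri (2026) obtain the optimal rates. For our risk these results give the factor $2$, which is tight for every learner that is consistent for the usual risk (Proposition 4). Our Lemma 13 adapts the bagging argument of Montasser (2026) to set-valued labels. We combine it with boosting and sample compression (Littlestone and Warmuth, 1986; Montasser et al., 2019), and with the construction of a candidate list from unlabeled data (Hopkins et al., 2022).

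**Attacks That Do Not See the Label.** Kurakin et al. (2017) observe that attacks built from the true label leak information about it. Xing et al. (2021) analyze a label-oblivious risk in well-specified linear regression, where the conditional mean can be estimated. We make no assumption on the conditional distribution. The closest framework is that of Montasser et al. (2024), who minimize $\sup_{T\in\mathcal T}\mathbb P(h(T(x))\neq y)$ with sample complexity governed by the VC dimension of $\mathcal H\circ\mathcal T$. Our risk is the case in which $\mathcal T$ contains all maps with $T(x)\in\mathcal U(x)$, and there that dimension is infinite even for thresholds. For this family we show that improper learners cannot reach $\mathrm{OPT}+o(1)$, and we determine what they can reach.

**Blocks and Approximation Factors.** Block surrogates are due to Saunshi et al. (2019) and, with an adversary, to Zou and Liu (2023). The same plug-in device appears in conditional stochastic optimization (Hu et al., 2020). Barber (2020) shows that one label per input does not reveal the noise level, and Ahdritz et al. (2025) use repeated labels to estimate it. Unbiased polynomial estimation and moment matching are classical tools for estimating an average absolute value (Lepski et al., 1999; Cai and Low, 2011). Our problem is to select a classifier, which leads to an asymmetric approximation problem. Attaining its value also requires sleeping experts (Freund et al., 1997; Blum and Mansour, 2007; Tosh and Hsu, 2022). The question of the optimal factor follows Bousquet et al. (2019), who answer it for density estimation.

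## 3. Problem Setup

### 3.1 Basic Settings

Let $\mathcal X$ be the input space and let $\mathcal Y$ be a set of $K\ge2$ labels. For a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, write $\eta_a(x)=\mathbb P(y=a\mid x)$. A *block* of size $b$ is a tuple $(x,y_1,\dots,y_b)$ in which $x$ follows the marginal of $\mathcal D$ and the labels are drawn independently from $\eta(x)$. The training set consists of $M\ge4$ independent blocks, so $b=1$ is ordinary supervised learning.

The hypothesis class is $\mathcal H\subseteq\mathcal Y^{\mathcal X}$. We let $d\geq1$ bound the VC dimension of $\{(z,a)\mapsto\mathbf 1\{h(z)=a\}:h\in\mathcal H\}$. This is the graph dimension of $\mathcal H$, and for $K=2$ it is the VC dimension of $\mathcal H$. We make the usual measurability assumptions, which are automatic when $\mathcal X$ is countable. Constants in $O(\cdot)$ are universal.

### 3.2 Adversarial Setup

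Each input $x$ has a nonempty perturbation set $\mathcal U(x)\subseteq\mathcal X$, known to the learner. The set of labels that an attacker can make $h$ output is $A_h(x)=\{h(z):z\in\mathcal U(x)\}$.

**Definition 1 (Label-Oblivious Adversarial Risk).** For any classifier $h$,
$$L(h)=\mathbb E_x\sup_{z\in\mathcal U(x)}\mathbb P(h(z)\ne y\mid x)=\mathbb E_x\Big[1-\min_{a\in A_h(x)}\eta_a(x)\Big].$$
We write $\mathrm{OPT}=\inf_{h\in\mathcal H}L(h)$.

In the binary case we take $\mathcal Y=\{\pm1\}$ and $\mu(x)=\mathbb E[y\mid x]$. The *state* of $h$ at $x$ is $s_h(x)=a$ if $A_h(x)=\{a\}$, and $s_h(x)=0$ if both labels are reachable. Then $L(h)=\mathbb E[c_{s_h(x)}(x)]$, where
$$c_a=\frac{1-a\mu}2\quad(a=\pm1),\qquad c_0=\frac{1+|\mu|}2.\tag{1}$$
The difficulty comes from $|\mu|$, which has no unbiased estimator based on a finite block.

### 3.3 Evaluation Metric for Learners

A learner may be randomized and may output a classifier outside $\mathcal H$.

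**Definition 2 (Achievable Factor).** Fix $b$ and $K$. A number $\alpha\ge1$ is *achievable* if the following holds for every $\mathcal H$ with finite $d$, every $\mathcal U$ and all $\varepsilon,\delta\in(0,1)$. There are a sample size $M$ and a learner whose output satisfies
$$\mathbb P\big(L(\widehat h)\le\alpha\,\mathrm{OPT}+\varepsilon\big)\ge1-\delta\quad\text{for every }\mathcal D.$$

All our negative results hold for the *threshold problem*: $\mathcal X=\mathbb R$, $\mathcal U(x)=[x-3,x+3]$ and $\mathcal H=\{h_\theta:\theta\in\mathbb R\}$, where $h_\theta(x)=+1$ if $x\ge\theta$ and $h_\theta(x)=-1$ otherwise.

### 3.4 The Block Surrogate

The construction of Zou and Liu (2023), applied to labels, gives the following baseline.

**Definition 3 (Block Surrogate Risk).**
$$L_b^{block}(h)=\mathbb E\sup_{z\in\mathcal U(x)}\frac1b\sum_{j=1}^b\mathbf 1\{h(z)\ne y_j\}.$$

For $b=1$ this is the usual adversarial risk. Let $\kappa_b$ be the expected absolute value of the mean of $b$ independent uniform signs. Thus $\kappa_1=1$, $\kappa_2=1/2$ and $\kappa_b\sim\sqrt{2/(\pi b)}$.

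**Proposition 4** (proof in Appendix A.1). *For $K=2$ and every $h$,*
$$L(h)\le L_b^{block}(h)\le(1+b^{-1/2})L(h).$$
*Conversely, let $1\le\alpha<1+\kappa_b$. In the threshold problem there are $\mathcal D$ and $\gamma>0$ such that every classifier with $L_b^{block}(h)<\inf_{\mathcal H}L_b^{block}+\gamma$ has $L(h)\ge\alpha\,\mathrm{OPT}+\gamma$.*

## 4. Theoretical Analysis for Label-Oblivious Attacks

In this section $\mathcal G$ is a fixed finite set of classifiers. We write $L_{\mathcal G}=\min_{g\in\mathcal G}L(g)$ and $\Gamma=\ln(2|\mathcal G|/\delta)$.

### 4.1 One Label Case

Let $b=1$ and let $K$ be arbitrary. For a nonempty set $A\subseteq\mathcal Y$, define the *mixed loss*
$$\ell(A,y)=\begin{cases}1-\mathbf 1\{y\in A\},&|A|=1,\\[1mm]1-\dfrac{\mathbf 1\{y\in A\}}{3(|A|-1)},&|A|\ge2,\end{cases}$$
and let $L_{mix}(h)=\mathbb E\,\ell(A_h(x),y)$. For binary labels,
$$\ell(A_h(x),y)=\frac23\max_{z\in\mathcal U(x)}\mathbf 1\{h(z)\ne y\}+\frac13\min_{z\in\mathcal U(x)}\mathbf 1\{h(z)\ne y\}.\tag{2}$$
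Let $L_{Bayes}=\mathbb E[1-\max_a\eta_a(x)]$ be the clean Bayes error.

**Lemma 5** (proof in Appendix A.2). *Every classifier $h$ satisfies*
$$L(h)\le\tfrac32L_{mix}(h)-\tfrac12L_{Bayes}\le\tfrac32L(h).$$

**Theorem 6** (proof in Appendix A.2). *Let $\widehat g$ minimize the empirical mixed loss over $\mathcal G$. With probability at least $1-\delta$,*
$$L(\widehat g)\le\frac32L_{\mathcal G}+O\left(\sqrt{\frac{L_{\mathcal G}\Gamma}M}+\frac\Gamma M\right).$$

**Remark 7.** The learner never has to estimate $L_{Bayes}$, since it cancels when two classifiers are compared. Note also that (2) charges less for a point whose prediction can be flipped than for a point that is always misclassified. An attacker who does not know the label cannot always tell which way to flip.

### 4.2 Blocks of Labels

Now let $K=2$. Every polynomial in $\mu(x)$ of degree at most $b$ has an unbiased estimator from one block, because $\mathbb E[y_1\cdots y_j\mid x]=\mu(x)^j$. We therefore replace $|\mu|$ in (1) by a polynomial.

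**Definition 8.** Let $\beta_b$ be the least $\beta\ge0$ for which some polynomial $Q$ of degree at most $b$ satisfies
$$-\beta\le Q(t)-|t|\le\beta\,(1+|t|-t)\qquad\text{for all }t\in[-1,1].\tag{3}$$
Set $\alpha_b=1+\beta_b$.

The minimum exists by compactness. It is positive because $|t|$ is not a polynomial, and it is nonincreasing in $b$.

**Proposition 9** (proof in Appendix A.3). *We have $\alpha_1=3/2$ and $\alpha_2=9/8$. As $b\to\infty$, $b\beta_b$ converges to Bernstein's constant $0.2801\ldots$*

**Theorem 10** (proof in Appendix A.4). *For $K=2$ and every $b$, there are a constant $C_b$ depending only on $b$ and a rule that selects $\widehat g\in\mathcal G$ such that, with probability at least $1-\delta$,*
$$L(\widehat g)\le\alpha_bL_{\mathcal G}+C_b\sqrt{\Gamma/M}.$$

**Remark 11.** The band in (3) is wider for negative $t$. To use this extra room, the loss must choose between $Q(\mu(x))$ and $Q(-\mu(x))$ at each input. The right choice is given by the sign of $\mu(x)$, which cannot be learned. The proof shows that a weaker reference suffices: a predictor that, for all $g,g'\in\mathcal G$, is nearly as accurate as $s_g$ on the region $\{s_g\ne0,\ s_{g'}=0\}$.

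### 4.3 Randomized Output Case

If the output is drawn at random and we measure its expected risk, the factor improves.

**Theorem 12** (proof in Appendix A.5). *For $K=2$ and $b=1$, there is a rule that outputs a distribution $\widehat\pi$ on $\mathcal G$ such that, with probability at least $1-\delta$,*
$$\mathbb E_{g\sim\widehat\pi}L(g)\le\tfrac54L_{\mathcal G}+O\big(\sqrt{\Gamma/M}\big).$$

## 5. Generalization Bounds for Hypothesis Classes

Finite VC dimension does not give uniform convergence of adversarial losses (Montasser et al., 2019), so we cannot simply minimize over $\mathcal H$. Instead we build a short list of classifiers by averaging members of $\mathcal H$. A successful attack on the average is a single perturbation that fools many members at once. Once these perturbations are fixed, the ordinary Rademacher complexity of $\mathcal H$ applies.

**Lemma 13** (proof in Appendix A.6). *From $n\ge2$ independent unlabeled inputs, one can construct a set $\mathcal G$ of classifiers with $\ln|\mathcal G|=O(K^5d\ln^2n)$ and the following property. For each fixed $h\in\mathcal H$, with probability at least $1-\delta$,*
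$$L_{\mathcal G}\le L(h)+O\left(\frac{K^4d\ln^2n+\ln(1/\delta)}n\right).$$

### 5.1 VC Classes

**Theorem 14** (proof in Appendix A.6). *Let $\Lambda=K^5d\ln^2M+\ln(2/\delta)$. For every $\mathcal H$ and $\mathcal U$, there are learners with the following guarantees. Each holds for every $\mathcal D$ with probability at least $1-\delta$.*

1. *For $b=1$ and any $K$:* $\ L(\widehat h)\le\frac32\mathrm{OPT}+O\big(\sqrt{\mathrm{OPT}\cdot\Lambda/M}+\Lambda/M\big)$.
2. *For $K=2$ and any $b$:* $\ L(\widehat h)\le\alpha_b\mathrm{OPT}+C_b'\sqrt{\Lambda/M}$, *where $C_b'$ depends only on $b$.*
3. *For $K=2$ and $b=1$:* $\ \mathbb E_{g\sim\widehat\pi}L(g)\le\frac54\mathrm{OPT}+O\big(\sqrt{\Lambda/M}\big)$.

**Remark 15.** The additive terms involve no complexity measure of $\mathcal U$. For $\gamma\in(0,1]$, the first bound is at most $(\frac32+\gamma)\mathrm{OPT}+O(\Lambda/(\gamma M))$. For fixed $\gamma$ and $K$ this additive term is optimal up to logarithms, since order $d/M$ is necessary even when $\mathrm{OPT}=0$ and there is no attack (Ehrenfeucht et al., 1989).

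### 5.2 Linear Hypothesis Class

For halfspaces in $\mathbb R^m$ the list is unnecessary. Under an $\ell_p$ attack of radius $\epsilon$, the score $w^Tz+w_0$ ranges over the interval with endpoints $w^Tx+w_0\pm\epsilon\|w\|_{p^*}$, where $1/p+1/p^*=1$. For each value of $y$, both indicators in (2) are therefore indicators of halfspaces in $x$. Each of the two indicator classes has VC dimension at most $2(m+1)$, so uniform convergence and Lemma 5 give the following.

**Corollary 16.** *For every $p\in[1,\infty]$, a halfspace that minimizes the empirical mixed loss satisfies, with probability at least $1-\delta$,*
$$L(\widehat h)\le\frac32\mathrm{OPT}+O\left(\sqrt{\frac{m+\ln(1/\delta)}M}\right).$$

### 5.3 Multi-layer Neural Networks

Binary ReLU networks with $W$ parameters and $D$ layers have VC dimension $O(WD\ln W)$ (Bartlett et al., 2019). Theorem 14 thus applies with $\Lambda=O(WD\ln W\ln^2M+\ln(2/\delta))$, with no constraint on the norms of the weights. The output is a two-level vote of networks.

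## 6. Lower Bounds

**Theorem 17** (proof in Appendix A.7). *Consider the threshold problem.*

1. *Let $1\le\alpha<\alpha_b$. There is $\varepsilon>0$ such that, for every $\delta<1/2$, every $M$ and every learner, some $\mathcal D$ gives*
$$\mathbb P\big(L(\widehat h)>\alpha\,\mathrm{OPT}+\varepsilon\big)>\delta.$$
2. *Let $b=1$ and $1\le\alpha<5/4$. There is $\varepsilon>0$ such that, for every $M$ and every learner, some $\mathcal D$ gives $\mathbb E\,L(\widehat h)>\alpha\,\mathrm{OPT}+\varepsilon$.*

*Both statements remain true if $\mathcal Y$ contains further labels.*

Theorems 14 and 17 together give our main result.

**Corollary 18.** *For binary labels and every $b$, the least achievable factor is $\alpha_b$. For $b=1$ and every $K\ge2$, it is $3/2$.*

**Remark 19.** Placing the construction on a coordinate axis gives the same lower bounds for halfspaces under any $\ell_p$ attack. Rescaling gives them for any positive radius. In particular, no learner improves the factor in Corollary 16.

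For large $b$, reaching $\alpha_b$ takes many blocks. A similar effect occurs in estimating mixtures of binomials (Vinayak et al., 2019).

**Proposition 20** (proof in Appendix A.8). *There is a universal $c>0$ such that the following holds in the threshold problem. If $1\le k\le b$ and $M\le2^k/10$, then for every learner some $\mathcal D$ gives, with probability greater than $1/3$,*
$$L(\widehat h)>\Big(1+\frac c{\sqrt{kb}}\Big)\mathrm{OPT}+\frac c{\sqrt{kb}}.$$

Taking $k$ to be a small constant multiple of $b$ shows that the constant $C_b'$ in Theorem 14 must be at least $e^{\Omega(b)}$, for any learner.

## 7. Conclusion

We determined the optimal approximation factor for agnostic learning against an attacker who does not see the label. Moving the supremum inside the expectation costs a factor of $2$, while the unavoidable cost is $3/2$. With blocks of binary labels, the optimal factor is the value of the approximation problem (3). Our results are statistical, and the learners need not be computationally efficient. We have not determined whether the logarithms in Theorem 14 are necessary, or what the optimal factor is when both $K>2$ and $b>1$.

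## Appendix A. Proofs

### A.1 Proof of Proposition 4

If $s_h(x)\ne0$, the two risks have the same conditional value at $x$. If $s_h(x)=0$, the conditional block risk is $(1+\mathbb E[|\bar y|\mid x])/2$, where $\bar y$ is the mean label of the block. Since $|\mu|\le\mathbb E[|\bar y|\mid x]\le|\mu|+b^{-1/2}$ and $c_0\ge1/2$, the first claim follows.

For the second claim, choose $w$ with $(\alpha-1)/12<w<\kappa_b/12$ and use the following distribution.

| $x$ | $-7$ | $-2$ | $2$ | $7$ |
|---|---|---|---|---|
| mass | $1/3$ | $1/6$ | $w$ | $1/2-w$ |
| $\mu(x)$ | $-1$ | $0$ | $1$ | $1$ |

Then $L(h_{-2.5})=1/12$ and $L_b^{block}(h_{2.5})=1/12+w$. Put $\gamma=\min\{\kappa_b/12-w,\ w-(\alpha-1)/12\}$.

A classifier $h$ as in the statement has $L_b^{block}(h)<(1+\kappa_b)/12\le1/6$. Hence $h(-4)=-1$, since otherwise the input $-7$ contributes $1/3$. Also $h(0)=-1$, since otherwise $s_h(-2)=0$ and the input $-2$ contributes $(1+\kappa_b)/12$. Because $0\in\mathcal U(2)$, we obtain $L(h)\ge1/12+w\ge\alpha\,\mathrm{OPT}+\gamma$. ∎

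### A.2 Proofs of Lemma 5 and Theorem 6

**Proof of Lemma 5.** Fix $x$. Let $A=A_h(x)$, $k=|A|$, $u=\max_{a\in\mathcal Y}\eta_a$ and $v=\min_{a\in A}\eta_a$. It suffices to prove
$$1-v\le\tfrac32\,\mathbb E[\ell(A,y)\mid x]-\tfrac12(1-u)\le\tfrac32(1-v).\tag{4}$$
If $k=1$, the expected loss is $1-v$, and (4) follows from $v\le u\le1$.

If $k\ge2$, write $\eta(A)=\sum_{a\in A}\eta_a$. The two inequalities in (4) become
$$\frac{\eta(A)}{k-1}\le u+2v\qquad\text{and}\qquad3v\le\frac{\eta(A)}{k-1}+1-u.$$
The first holds because $\eta(A)\le(k-1)u+v$. For the second, at least $k-1$ members of $A$ differ from a fixed most likely label, so $1-u\ge(k-1)v$. Also $\eta(A)\ge kv$. The right side is therefore at least $(k+\frac1{k-1})v\ge3v$. ∎

**Proof of Theorem 6.** Let $g^*$ attain $L_{\mathcal G}$. By Lemma 5,
$$L(\widehat g)-\tfrac32L(g^*)\le\tfrac32\big(L_{mix}(\widehat g)-L_{mix}(g^*)\big).\tag{5}$$
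The loss lies in $[0,1]$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ the empirical loss of every $g\in\mathcal G$ is within $\sqrt{2L_{mix}(g)\Gamma/M}+\Gamma/M$ of its mean. Applying this to $\widehat g$ and $g^*$, and solving the resulting quadratic inequality in $\sqrt{L_{mix}(\widehat g)}$, gives
$$L_{mix}(\widehat g)-L_{mix}(g^*)\le O\Big(\sqrt{L_{mix}(g^*)\Gamma/M}+\Gamma/M\Big).$$
Finally, Lemma 5 and $L_{Bayes}\le L(g^*)$ give $L_{mix}(g^*)\le\frac43L_{\mathcal G}$. Substituting into (5) completes the proof. ∎

### A.3 Proof of Proposition 9

For $b=1$, the polynomial $Q=1/2$ satisfies (3) with $\beta=1/2$. Conversely, every feasible affine $Q$ has $\beta\ge Q(0)=\frac12(Q(1)+Q(-1))\ge1-\beta$.

For $b=2$, the polynomial $t^2+1/8$ satisfies (3) with $\beta=1/8$. Conversely, every quadratic satisfies
$$\tfrac34Q(0)+\tfrac14Q(1)=\tfrac14Q(-\tfrac12)+\tfrac34Q(\tfrac12).$$
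Under (3), the left side is at most $\frac14+\beta$ and the right side is at least $\frac12-\beta$. Thus $\beta\ge1/8$.

For the limit, let $E_b$ be the least uniform error of a polynomial of degree at most $b$ approximating $|t|$ on $[-1,1]$. We use two classical facts:

- $bE_b$ converges to $\beta_*=0.2801\ldots$ (Bernstein, 1914; Varga and Carpenter, 1985).
- By Jackson's theorem, some polynomial $V$ of degree at most $b$ approximates $|t|^3$ on $[-1,1]$ with error $O(b^{-3})$.

Since $1+|t|-t\ge1$, we have $\beta_b\le E_b$.

For the reverse bound, fix $k\geq1$ and let $Q$ attain $\beta_b$. Define the polynomials $\chi=(1-t^2)^k$ and $S=(1-\chi)/t^2$. On $[-1,1]$ we have $0\le S\le k$ and $|t|=\chi|t|+S|t|^3$. Moreover,
$$\chi\cdot(1+2|t|)\le1+2|t|e^{-kt^2}\le1+k^{-1/2}.$$
The polynomial $\chi Q+SV$ has degree at most $b+2k$, so
$$E_{b+2k}\le(1+k^{-1/2})\beta_b+O(k/b^3).$$
Hence $\liminf_bb\beta_b\ge\beta_*/(1+k^{-1/2})$. Letting $k\to\infty$ completes the proof. ∎

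### A.4 Proof of Theorem 10

The next lemma is the standard online-to-batch guarantee for sleeping experts. We include its proof for completeness.

**Lemma 21.** *Let $\mathcal E$ be a set of $N$ functions $e:\mathcal X\to\{-1,0,1\}$. From $n$ independent labeled examples, one can construct $r:\mathcal X\to[-1,1]$ such that, with probability at least $1-\delta$, every $e\in\mathcal E$ satisfies*
$$\mathbb E\big[y\,\big(e(x)-|e(x)|\,r(x)\big)\big]\le7\sqrt{\ln(N/\delta)/n}.$$

**Proof.** Let $G=\ln(N/\delta)$. The left side is at most $2$, so we may assume $G\le n/4$. Put $\theta=\sqrt{G/(4n)}\le1/4$. Start from $w_1(e)=1$ and define, with the convention $0/0=0$,
$$r_i(x)=\frac{\sum_ew_i(e)e(x)}{\sum_ew_i(e)|e(x)|},\qquad\Delta_i(e)=y_i\big(e(x_i)-|e(x_i)|r_i(x_i)\big),$$
$$w_{i+1}(e)=w_i(e)\big(1+\theta\Delta_i(e)\big).$$
We have $|\Delta_i(e)|\le2$ and $\sum_ew_i(e)\Delta_i(e)=0$. The weights therefore stay positive and sum to $N$.

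Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, every $e$ satisfies $\theta\sum_i\Delta_i(e)-4\theta^2n\le\ln N$. This gives $\sum_i\Delta_i(e)\le4\sqrt{nG}$.

The function $r_i$ depends only on the first $i-1$ examples. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta$, every $e$ satisfies
$$\sum_i\mathbb E_{x,y}\big[y(e-|e|r_i)\big]\le\sum_i\Delta_i(e)+\sqrt{8nG}.$$
Take $r=\frac1n\sum_ir_i$. ∎

**Proof of Theorem 10.** Write $\alpha=\alpha_b$ and $\beta=\beta_b$, and let $Q(t)=\sum_{j=0}^bq_jt^j$ satisfy (3).

*The rule.* Apply Lemma 21, with confidence parameter $\delta/2$, to the first half of the sample and the functions
$$e_{g,g'}=s_g\cdot\mathbf 1\{s_{g'}=0\},\qquad g,g'\in\mathcal G.$$
Let $r$ be its output. On a block $(x,y_1,\dots,y_b)$, charge a classifier in state $a$ the loss
$$\begin{cases}\dfrac\alpha2(1-ay_1),&a\ne0,\\[2mm]\dfrac\alpha2+\dfrac12\displaystyle\sum_{j\text{ even}}q_j\,y_1\cdots y_j+\dfrac{r(x)}2\sum_{j\text{ odd}}q_j\,y_1\cdots y_j,&a=0.\end{cases}\tag{6}$$
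The empty product equals $1$. Let $\widehat g$ minimize the average of this loss over the second half of the sample, and let $\Phi(g)$ denote its expectation.

*A pointwise inequality.* Fix $x$ and a sign $\sigma$, and put $t=\sigma\mu(x)$. Define $\varphi_a=\alpha c_a$ for $a\neq0$ and $\varphi_0=(\alpha+Q(t))/2$. We claim that for all states $a,a'$,
$$(\varphi_{a'}-\alpha c_{a'})-(\varphi_a-c_a)\le\frac\beta2\,\mu\,(a-\sigma)\,\mathbf 1\{a\ne0,\ a'=0\}.\tag{7}$$
There are three cases.

1. If $a'\ne0$, the first bracket is zero. The second is $\beta c_a\ge0$ when $a\ne0$. When $a=0$ it is $(\beta+Q(t)-|t|)/2$, which is nonnegative by the lower bound in (3).
2. If $a=a'=0$, the left side is $-\beta c_0\le0$.
3. If $a'=0$ and $a\ne0$, the upper bound in (3) gives
$$\varphi_0-\alpha c_0=\frac{Q(t)-\alpha|t|}2\le\frac\beta2(1-\sigma\mu).$$
Subtracting $\varphi_a-c_a=\frac\beta2(1-a\mu)$ gives (7).

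*Conclusion.* Let $\sigma$ be random with mean $r(x)$. Then $\mathbb E_\sigma\varphi_a$ is the conditional mean of (6) given $x$. Take $a=s_g(x)$ and $a'=s_{g'}(x)$ in (7), and average over $\sigma$ and $x$. For all $g,g'\in\mathcal G$ we obtain
$$L(g)-\alpha L(g')\le\Phi(g)-\Phi(g')+\frac\beta2\,\mathbb E\big[y\,(e_{g,g'}-|e_{g,g'}|\,r)\big].$$
By Lemma 21, the last term is at most $O(\sqrt{\Gamma/M})$ for all pairs, with probability at least $1-\delta/2$.

The loss (6) is bounded in absolute value by $B=2+\sum_j|q_j|$. Conditionally on $r$, Hoeffding's inequality and a union bound give $\Phi(\widehat g)-\min_g\Phi(g)\le O(B\sqrt{\Gamma/M})$ with probability at least $1-\delta/2$. Take $g=\widehat g$ and let $g'$ attain $L_{\mathcal G}$. ∎

### A.5 Proof of Theorem 12

We define a game on $\mathcal G$ and bound its value by letting one player copy the other, as in the theory of maximal lotteries (Fishburn, 1984).

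Apply Lemma 21 to the first half of the sample and the functions
$$e_{g,1}=s_g,\qquad e_{g,2}=1-|s_g|,\qquad e_{g,3}=|s_g|-1\qquad(g\in\mathcal G).$$
Let $r$ be its output, and work on the event that its conclusion holds with bound $\xi=O(\sqrt{\Gamma/M})$.

For an example $(x,y)$, put $\lambda_a=(1-ay)/2$ for $a=\pm1$ and $\lambda_0=(1+y\,r(x))/2$. Define
$$\psi(a,a')=\lambda_a-\tfrac54\lambda_{a'}+(1-\lambda_0)\,\mathbf 1\{a=0,\ a'\ne0\},\qquad\Psi(g,g')=\mathbb E\,\psi\big(s_g(x),s_{g'}(x)\big).$$

*The game bounds the risk.* We have $\mathbb E[\lambda_a\mid x]=c_a$ for $a\ne0$, and $\mathbb E[\lambda_0\mid x]\le c_0\le1$. For nonzero $a,a'$, the values involving state $0$ are
$$\psi(0,a')=1-\tfrac54\lambda_{a'},\qquad\psi(a,0)=\lambda_a-\tfrac54\lambda_0,\qquad\psi(0,0)=-\tfrac14\lambda_0.$$
Hence $\mathbb E[\psi(a,a')\mid x]\ge c_a-\frac54c_{a'}$ for all pairs of states, and so
$$L(g)-\tfrac54L(g')\le\Psi(g,g').\tag{8}$$

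*The game has small value.* Fix $(x,y)$. Draw $g,g'$ independently from any distribution $\nu$ on $\mathcal G$, and let $a,a'$ be their states at $x$. Then $\mathbb P(a=0,a'\ne0)\le1/4$ and $1-\lambda_0\geq0$. Therefore
$$\mathbb E_{g,g'}\psi(a,a')\le\frac14\,\mathbb E_g[1-\lambda_0-\lambda_a]=\frac18\,\mathbb E_g\sum_{j=1}^3y\big(e_{g,j}(x)-|e_{g,j}(x)|\,r(x)\big).$$
The equality holds because $1-\lambda_0-\lambda_a$ equals $y(a-r)/2$ for $a\ne0$ and $-yr$ for $a=0$.

Averaging over $(x,y)$, and extending $\Psi$ bilinearly, gives $\Psi(\nu,\nu)\le3\xi/8$. By the minimax theorem,
$$\min_\pi\max_{g'}\Psi(\pi,g')=\max_\nu\min_\pi\Psi(\pi,\nu)\le3\xi/8.$$

*The rule.* Estimate $\Psi$ on the second half of the sample, and let $\widehat\pi$ be a minimax strategy of the empirical game. Since $\psi$ is bounded, all entries are estimated within $O(\sqrt{\Gamma/M})$ with probability at least $1-\delta/2$. Thus $\max_{g'}\Psi(\widehat\pi,g')\le O(\sqrt{\Gamma/M})$, and (8) completes the proof. ∎

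### A.6 Proofs of Lemma 13 and Theorem 14

We use the chaining bound for VC classes (Wainwright, 2019, Chapter 5). There is a universal $C_0\geq1$ such that, for every class $\mathcal F$ of $\{0,1\}$-valued functions with VC dimension at most $d$, all points $u_1,\dots,u_j$, and independent uniform signs $\sigma_i$,
$$\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^j\sigma_if(u_i)\le C_0\sqrt{dj}.\tag{9}$$

**Proof of Lemma 13.** A *constraint* is a pair $(x,A)$ with $\emptyset\ne A\subseteq\mathcal Y$. A classifier $g$ *satisfies* it if $A_g(x)\subseteq A$. For each finite set of constraints, fix a member of $\mathcal H$ that satisfies all of them if one exists, and an arbitrary member otherwise. Ties in votes are broken by a fixed order on $\mathcal Y$.

*Step 1: an averaged classifier.* Given a sequence of constraints, let $I$ be a uniformly random subset of its indices. Let $h_I$ be the hypothesis fixed for the corresponding set of constraints. The rule $\mathsf W$ predicts at $z$ the label $a$ that maximizes $\mathbb P_I(h_I(z)=a)$. This rule does not depend on the order of the sequence.

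Consider $n_0+1$ constraints $(x_i,A_i)$, all satisfied by one member of $\mathcal H$. Let $J$ be the set of indices $i$ such that $\mathsf W$, run on the other $n_0$ constraints, violates constraint $i$. Now let $I$ be a uniform subset of all $n_0+1$ indices. For each $i\in J$ there are $z_i\in\mathcal U(x_i)$ and $a_i\notin A_i$ with
$$\mathbb P\big(h_I(z_i)=a_i\mid i\notin I\big)\ge1/K,\qquad\mathbb P\big(h_I(z_i)=a_i\mid i\in I\big)=0.$$
The pairs $(z_i,a_i)$ do not depend on $I$. Put $\sigma_i=1$ if $i\notin I$ and $\sigma_i=-1$ otherwise. By (9),
$$\frac{|J|}{2K}\le\mathbb E\sum_{i\in J}\sigma_i\mathbf 1\{h_I(z_i)=a_i\}\le C_0\sqrt{d|J|}.$$
Hence $|J|\le4C_0^2K^2d$.

Take $n_0=\lceil16C_0^2K^3d\rceil$. Let $P$ be any finitely supported distribution on constraints satisfied by $h$. By exchangeability, $\mathsf W$ trained on $n_0$ draws from $P$ violates a fresh draw with probability at most $1/(4K)$. Some sequence of $n_0$ constraints from the support of $P$ therefore has this guarantee.

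*Step 2: boosting.* Give weight $1$ to each of the $n$ constraints $(x_i,A_h(x_i))$ formed from the sample. Repeat the following for $T=\lceil2K\log_2n\rceil$ rounds: apply Step 1 to the normalized weights, then double the weight of every violated constraint.

The final total weight is at most $n(1+\frac1{4K})^T$. The number of rounds in which any given constraint is violated is therefore at most
$$\log_2n+\frac T{4K\ln2}<\frac TK.$$
A plurality winner receives at least $T/K$ votes. So the plurality vote of the $T$ classifiers satisfies all $n$ constraints. This vote is determined by a sequence of $k=n_0T=O(K^4d\ln n)$ constraints.

*Step 3: the list.* Let $\mathcal G$ contain the votes determined by all sequences of $k$ constraints whose inputs belong to the sample, with arbitrary nonempty label sets. This set does not depend on $h$, and $|\mathcal G|\le(n2^K)^k$, which gives the size bound.

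The risk bound is trivial if $k>n/2$, so assume $k\le n/2$. Fix a sequence of $k$ sample indices, and let $g$ be the vote formed from them with the label sets $A_h(x_i)$. At least $n/2$ sample points are independent of $g$. Hence the probability that $g$ satisfies all $n$ constraints while $\mathbb P_x(A_g(x)\not\subseteq A_h(x))>\varepsilon$ is at most $e^{-\varepsilon n/2}$.

Take a union bound over the $n^k$ sequences of indices. With probability at least $1-\delta$, the classifier $g$ from Step 2 has
$$\mathbb P_x\big(A_g(x)\not\subseteq A_h(x)\big)\le\frac{2(k\ln n+\ln(1/\delta))}n.$$
Wherever $A_g(x)\subseteq A_h(x)$, the conditional risk of $g$ is at most that of $h$. This proves the lemma. ∎

**Proof of Theorem 14.** We may assume $\Lambda\le M$, since otherwise the bounds are trivial. Fix $h\in\mathcal H$ with $L(h)\le\mathrm{OPT}+1/M$, and apply Lemma 13 to the inputs in the first half of the sample. Then $\ln(4|\mathcal G|/\delta)=O(\Lambda)$, and $L_{\mathcal G}\le\mathrm{OPT}+O(\Lambda/M)$ with probability at least $1-\delta/2$.

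The second half of the sample is independent of $\mathcal G$. Applying Theorem 6, 10 or 12 to it with confidence parameter $\delta/2$ gives the three claims. ∎

### A.7 Proof of Theorem 17

For a finitely supported probability measure $\nu$ on $[-1,1]$, write $\nu[f]=\int f\,d\nu$. Let $P_\nu$ be the law of $b$ signs obtained by drawing $t\sim\nu$ and then drawing the signs independently with mean $t$. This law depends only on the first $b$ moments of $\nu$.

**Lemma 22.** *If $0<\beta<\beta_b$, there are finitely supported probability measures $\nu_0,\nu_1$ on $[-1,1]$ with the same first $b$ moments such that*
$$\nu_1[|t|]-\nu_0[|t|]\ge\beta\big(2+\nu_0[|t|-t]\big).\tag{10}$$

**Proof.** The system (3), viewed as linear inequalities in the coefficients of $Q$, is infeasible. Each constraint defines a closed set, and the constraints at any $b+1$ distinct points define a compact set. So some finite subsystem is infeasible.

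By Farkas' lemma, there are nonnegative weights $\nu_0$ on its upper constraints and $\nu_1$ on its lower constraints such that $\nu_0[Q]=\nu_1[Q]$ for every $Q$ of degree at most $b$, and
$$\nu_0\big[|t|+\beta(1+|t|-t)\big]+\nu_1\big[\beta-|t|\big]<0.$$
Taking $Q=1$ shows that the total masses are equal, and the strict inequality shows that they are positive. Normalizing and rearranging gives (10). ∎

**Lemma 23.** *Let $\nu_0,\nu_1$ have the same mean and satisfy (10) for some $\beta>0$. Let $\zeta$ be the total variation distance between $P_{\nu_0}$ and $P_{\nu_1}$, and put $v=(2+\nu_0[|t|-t])/12\ge1/6$. For every learner using $M$ blocks in the threshold problem and every $\gamma>0$, there is a distribution $\mathcal D$ such that:*

1. *$\mathrm{OPT}\le v+\gamma$;*
2. *every classifier has risk at least $v-\gamma$;*
3. *$\mathbb P\big(L(\widehat h)\ge(1+\beta)v-\gamma\big)\ge(1-M\zeta)/2-\gamma$.*

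**Proof.** Put $u_i=(1+\nu_i[|t|])/2$ for $i=0,1$, and $u=(1-\nu_0[t])/2$. Then $v=(u_0+u)/6$, and (10) gives
$$(1+\beta)v\le(u_1+u)/6\le1/3.$$

*Construction.* Choose a set $V_{+1}\subset[2,3]$ of $N$ points, and let $V_{-1}=-V_{+1}$. Give each of these $2N$ points mass $1/(6N)$. Give each of $-7$ and $7$ mass $1/3$, with label equal to its sign. For $x\in V_j$, set $\mu(x)=j\,t_x$.

There are two worlds, indexed by $\omega\in\{\pm1\}$. In world $\omega$, draw the numbers $t_x$ independently, from $\nu_1$ on $V_\omega$ and from $\nu_0$ on $V_{-\omega}$. Call a draw *typical* if the averages of $t_x$ and of $|t_x|$ over each $V_j$ are within $\gamma$ of their expectations. By Chebyshev's inequality, a draw is typical with probability at least $1-4/(N\gamma^2)$.

*The best threshold.* Fix a typical draw in world $\omega$. The threshold $h_{-2.5\omega}$ has no loss at $\pm7$ and has state $\omega$ on $V_\omega$. Its conditional risk is $(1-t_x)/2$ on $V_\omega$ and at most $(1+|t_x|)/2$ on $V_{-\omega}$. This proves the first claim.

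*Any classifier.* If $h(-4)\ne-1$ or $h(4)\ne1$, then $L(h)\ge1/3$. Suppose instead that $h(4j)=j$ for both signs $j$.

For $x\in V_j$, the set $\mathcal U(x)$ contains both $4j$ and $0$. The conditional risk at $x$ is therefore at least $(1-t_x)/2$. If $h(0)\ne j$, it is at least $(1+|t_x|)/2$. This also holds when $h(0)$ is a third label, since that label is always wrong.

Since $h(0)\ne j$ for at least one $j$, and $u_1\geq u_0$, we get $L(h)\ge v-\gamma$. This is the second claim. The same bounds show that, in all cases,
$$h(0)\ne\omega\quad\Longrightarrow\quad L(h)\ge(1+\beta)v-\gamma.\tag{11}$$

*Indistinguishability.* The training inputs have the same law in both worlds. With probability at least $1-M^2/N$, no point of $V_{-1}\cup V_{+1}$ appears twice. Condition on such inputs and average over the numbers $t_x$. The label blocks are then independent, and the law of each differs between the worlds by at most $\zeta$ in total variation.

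The two laws of the training set are thus within $M\zeta+M^2/N$ in total variation. It follows that in at least one world $\omega$,
$$\mathbb P\big(\widehat h(0)\ne\omega\big)\ge\tfrac12\big(1-M\zeta-M^2/N\big).$$
Some typical draw in that world satisfies the same bound with $4/(N\gamma^2)$ subtracted. Taking $N$ large and using (11) proves the third claim. ∎

**Proof of Theorem 17.** For the first statement, choose $\beta$ with $\alpha-1<\beta<\beta_b$. Apply Lemma 23 to the measures of Lemma 22, for which $\zeta=0$. With probability at least $1/2-\gamma$,
$$L(\widehat h)-\alpha\,\mathrm{OPT}\ge\frac{1+\beta-\alpha}6-(1+\alpha)\gamma.\tag{12}$$
Take $\varepsilon=(1+\beta-\alpha)/12$ and $\gamma$ sufficiently small.

For the second statement, let $\nu_0$ be the point mass at $0$ and let $\nu_1$ be uniform on $\{\pm1\}$. Then (10) holds with $\beta=1/2$, and we have $\zeta=0$ and $v=1/6$. Lemma 23 gives $\mathrm{OPT}\le1/6+\gamma$ and
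$$\mathbb E\,L(\widehat h)\ge\frac16-\gamma+\frac1{12}\Big(\frac12-\gamma\Big)\ge\frac5{24}-2\gamma.$$
Take $\varepsilon=(5/4-\alpha)/12$ and $\gamma$ sufficiently small. ∎

### A.8 Proof of Proposition 20

By Proposition 9 and the positivity of each $\beta_k$, there is a universal $c_1>0$ with $\beta_k\ge c_1/k$ for all $k$. Take the measures of Lemma 22 for degree $k$ and parameter $\beta_k/2$, and rescale both by $t\mapsto\tau t$, where $\tau=\sqrt{k/(4eb)}\le1$.

The rescaled measures $\nu_0,\nu_1$ have the same first $k$ moments. Since $|t|-t\geq0$, they satisfy (10) with
$$\beta=\frac{\tau\beta_k}2\ge\frac{c_1}{4\sqrt{e\,kb}}.$$

The density of $P_\nu$ with respect to the uniform law on $\{\pm1\}^b$ is $\sum_{S\subseteq[b]}\nu[t^{|S|}]\prod_{j\in S}y_j$. The $j$th moments of $\nu_0$ and $\nu_1$ differ by at most $2\tau^j$. By the Cauchy–Schwarz inequality and Parseval's identity,
$$\zeta^2\le\sum_{j=k+1}^b\binom bj\tau^{2j}\le\sum_{j>k}\Big(\frac{eb\tau^2}j\Big)^j\le\sum_{j>k}4^{-j}\le4^{-k}.$$
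Thus $M\zeta\le1/10$. By Lemma 23, inequality (12) holds with $\alpha=1+\beta/2$ with probability at least $9/20-\gamma$. For small $\gamma$, this gives $L(\widehat h)>(1+\beta/2)\mathrm{OPT}+\beta/24$ with probability greater than $1/3$. ∎

## References

G. Ahdritz, A. Gollakota, P. Gopalan, C. Peale, and U. Wieder. Provable uncertainty decomposition via higher-order calibration. *ICLR*, 2025.

R. F. Barber. Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics*, 2020.

P. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.

S. Bernstein. Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés. *Acta Mathematica*, 1914.

A. Blum and Y. Mansour. From external to internal regret. *JMLR*, 2007.

O. Bousquet, D. Kane, and S. Moran. The optimal approximation factor in density estimation. *COLT*, 2019.

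T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.

A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 1989.

P. Fishburn. Probabilistic social choice based on simple voting comparisons. *Review of Economic Studies*, 1984.

Y. Freund, R. Schapire, Y. Singer, and M. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.

S. Hanneke and A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

M. Hopkins, D. Kane, S. Lovett, and G. Mahajan. Realizable learning is all you need. *COLT*, 2022.

Y. Hu, X. Chen, and N. He. Sample complexity of sample average approximation for conditional stochastic optimization. *SIAM Journal on Optimization*, 2020.

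A. Kurakin, I. Goodfellow, and S. Bengio. Adversarial machine learning at scale. *ICLR*, 2017.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

A. Madry, A. Makelov, L. Schmidt, D. Tsipras, and A. Vladu. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.

O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

O. Montasser, S. Hanneke, and N. Srebro. VC classes are adversarially robustly learnable, but only improperly. *COLT*, 2019.

O. Montasser, H. Shao, and E. Abbe. Transformation-invariant learning and theoretical guarantees for OOD generalization. arXiv:2410.23461, 2024.

N. Saunshi, O. Plevrakis, S. Arora, M. Khodak, and H. Khandeparkar. A theoretical analysis of contrastive unsupervised representation learning. *ICML*, 2019.

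C. Szegedy, W. Zaremba, I. Sutskever, J. Bruna, D. Erhan, I. Goodfellow, and R. Fergus. Intriguing properties of neural networks. *ICLR*, 2014.

C. Tosh and D. Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. *ICML*, 2022.

R. Varga and A. Carpenter. On the Bernstein conjecture in approximation theory. *Constructive Approximation*, 1985.

R. K. Vinayak, W. Kong, G. Valiant, and S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.

M. Wainwright. *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press, 2019.

Y. Xing, R. Zhang, and G. Cheng. Adversarially robust estimate and risk analysis in linear regression. *AISTATS*, 2021.

X. Zou and W. Liu. Generalization bounds for adversarial contrastive learning. *JMLR*, 24, 2023. arXiv:2302.10633.
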